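# Minimum Substring Cover with Proper Weights and Unbounded Factorizations: An $O(\log\log m)$-Approximation and Doubly Logarithmic Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a set of strings of length at most $m$, we look for a minimum weight set of substrings from which every input string can be assembled, using any number of factors. The weights are assumed to be *proper*, meaning that no string weighs less than one of its substrings. Hermelin, Rawitz, Rizzi, and Vialette gave an $m$-approximation for this problem. We give a deterministic polynomial-time $O(\log\log m)$-approximation, whose ratio becomes constant when the weight of a string depends only on its length. We also show that, over unbounded alphabets, the ratio for general proper weights must be $\Omega(\sqrt{\log\log m/\log\log\log m})$, assuming the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Under these assumptions, the best achievable ratio is therefore $(\log\log m)^{\Theta(1)}$.

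## 1 Introduction

A *dictionary problem* asks for a cheap collection of building blocks from which some given strings can be put together. Such problems resemble MINIMUM SET COVER, since a block is paid for once and may be used many times. However, the blocks have to fit together exactly, and whenever two strings share a block they also share all of its parts. In this paper we study how much this extra structure helps an approximation algorithm.

For a set of strings $S$, let $\mathcal C(S)$ be the set of their nonempty substrings. A set $C\subseteq\mathcal C(S)$ is a *cover* of $S$ if each string of $S$ is a concatenation of strings of $C$. A positive weight function $w$ on $\mathcal C(S)$ is *proper* if $w(u)\le w(c)$ whenever $u$ is a substring of $c$. We consider the following case of the MINIMUM SUBSTRING COVER problem of Hermelin *et al.* [6], which in their notation is the case $\ell=\infty$ with proper weights.

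> **PROPER SUBSTRING COVER:**
>
> *Instance:* A set of strings $S$ and a proper weight function $w:\mathcal C(S)\to\mathbb Q^+$.
>
> *Solution:* A cover $C$ of $S$, with no bound on the number of factors per string.
>
> *Measure:* The weight $w(C)=\sum_{c\in C}w(c)$.

*Example 1.* The set $S=\{abcd,\ cdab,\ abab\}$ has the covers $\{ab,cd\}$ and $\{a,b,c,d\}$. They weigh 2 and 4 under unit weights, and 8 and 4 under $w(c)=|c|^2$. Both functions are proper. So is the function that charges a large amount for any string containing a pattern from a given list, and 1 for all other strings.

We write $m$ for the maximum length of a string in $S$, $\|S\|$ for the total length of the strings, and OPT for the minimum weight of a cover. The alphabet is part of the input.

The problem goes back to Bodlaender *et al.* [2], who proposed it as a way of finding the segments from which a family of proteins is built. With unit weights, OPT is the *combinatorial rank* of $S$ (*cf.* [4]), which Néraud [13] proved **NP**-hard to compute. His reduction has recently been used to obtain hardness results for tokenization [1]. Canzar *et al.* [3] gave exact algorithms based on integer programming. The study of approximation was started in [6], where the local-ratio technique is used to obtain ratio $m$ for PROPER SUBSTRING COVER. To our knowledge, no better ratio has been published. The inapproximability results of [6] bound the number of factors, and so do not apply here.

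Our results are organized as follows. In Section 2 we prove a lower bound of $\Omega(\sqrt{\log\log m/\log\log\log m})$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$ and the Unique Games Conjecture [11]. (A proof of this conjecture was announced in [14].) In Section 3 we show how to estimate the cost of breaking up a string by a sum over its positions. In Section 4 we use these estimates in a relaxation whose variables are subspaces over $\mathbb F_2$. In Section 5 we round the relaxation, and obtain ratio $O(\log\log m)$ for all proper weights and $O(1)$ for all nondecreasing functions of length. The exact exponent of $\log\log m$, which under the above assumptions lies between $1/2$ and $1$, is left open.

The closest precedent for our relaxation comes from group theory. It follows from work of Jaikin-Zapirain [10] that the least rank of a subgroup of a free group containing given elements is described exactly by linear algebra. We need a weighted statement of this kind, and we prove it directly. The proof uses the folding operation of Stallings [15], and finite coverings of diagrams of vector spaces in the spirit of Friedman [5]. We solve the relaxation with the noncommutative rank algorithm of Ivanyos *et al.* [8], through a reduction known for quiver representations [7, 9].

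## 2 Approximation Lower Bounds

Our reduction starts from systems of equations $v'-v=\delta$ over $\mathbb Z_q$. The *value* of a system is the largest fraction of its equations that can be satisfied. Khot *et al.* [12] showed that under the Unique Games Conjecture, for all fixed $q\ge2$, $\rho\in(0,1)$ and $\varepsilon>0$, it is **NP**-hard to distinguish value at least $\rho-\varepsilon$ from value at most $q\Lambda_\rho(1/q)+\varepsilon$. Here $\Lambda_\rho(p)$ is the probability that two $\rho$-correlated standard Gaussians both exceed a threshold that each exceeds with probability $p$. By hypercontractivity, $\Lambda_\rho(p)\le p^{2/(1+\rho)}$.

Fix a large integer $R$, and take $\rho=1-1/R$ and $q=R^{16R}$, so that $q\Lambda_\rho(1/q)\le R^{-8}$. It is then hard to distinguish *yes-systems*, of value at least $1-2/R$, from *no-systems*, of value at most $2R^{-8}$. The slack lets us assume that the equations form an unweighted multiset, and that each has two distinct variables. We write each equation in both directions, and view $v'-v=\delta$ as an *arc* from $v$ to $v'$. Each variable $v$ then has equal in-degree and out-degree $d_v\ge1$.

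The reduction has two steps. We first pass to a sparse random system, as is usual for bounded-degree problems [16], whose equations are arranged in paths. We then spell each path as a string that can be cut in $q$ ways, one for each solution of its equations. A dictionary word will be usable in $R$ strings, but only if these are cut consistently.

Let $h_r=(2q)^{R-r}$ for $1\le r\le R$, let $T=Rqh_1$, and let $K=20q(8R)^q$. An *item* is a tuple $(v,\kappa,a,\tau)$ consisting of a variable $v$, an index $1\le\kappa\le Kd_v$, a *label* $a\in\mathbb Z_q$, and an integer *height* $0\le\tau<T$. Let $qN$ be the number of items. For each *type* $r\in\{1,\dots,R\}$ we organize the items as follows.

- Split the heights in each residue class modulo $h_r$, in increasing order, into *stages* of $q$ heights each. Every class has at least $R$ stages.
- For a stage $\tau_0<\dots<\tau_{q-1}$, each choice of $v$, $\kappa$ and $\sigma\in\mathbb Z_q$ defines a *bundle* $\{(v,\kappa,\sigma+i,\tau_i):0\le i<q\}$. The $N$ bundles of type $r$ partition the items, and each has one item of every label.
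- For every two consecutive stages of a class, make $qK$ copies of each arc. Assign the copies leaving $v$ to the bundles of $v$ in the lower stage by a uniformly random bijection. Do the same for the copies entering $v$ and the upper stage. All bijections are independent.

Each copy of an arc $v'-v=\delta$ now forms a *connection* between two bundles. It consists of $q$ *links*, one from the lower item of label $a$ to the upper item of label $a+\delta$, for each $a$. If $x\to y$ is a link of type $r$, we call $y$ the *$r$-successor* of $x$, and $x$ the *$r$-predecessor* of $y$. Their heights differ by at least $h_r$ and by less than $2qh_r$. The connections chain the bundles into *tracks*, whose items we order by height.

The *link graph* has a left and a right copy of each item, and each link $x\to y$ joins the left copy of $x$ to the right copy of $y$. Let $k=RN/50$. A set of links is *dense* if it has at least $RN/3$ links, no two in the same connection, and at most $k$ endpoints in the link graph.

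**Lemma 1.** *For a no-system, a dense set of links exists with probability at most $1/5$.*

*Proof.* A *potential connection* consists of an arc from some $v$ to some $v'$, a bundle of $v$, and a bundle of $v'$ in the next stage of the same type and class. Give it *mass* $p=1/(qKd_vd_{v'})$. The potential connections leaving a given bundle have total mass at most 1, and so do those entering it.

A random bijection on $t$ points takes $j$ prescribed values with probability at most $(e/t)^j$. A union bound over the copies of the arcs therefore shows that any set of potential connections is realized with probability at most

$$\prod (8p),\tag{1}$$

where the product ranges over its members.

Fix a set $Q$ of at most $k$ vertices of the link graph. Call a potential connection *$Q$-good* if one of its links has both endpoints in $Q$. We claim that the $Q$-good connections have total mass at most $9N/R$.

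Consider two consecutive stages. Let $\alpha(v,a)$ be the fraction of lower bundles of $v$ whose item of label $a$ has its left copy in $Q$. Define $\alpha'(v,a)$ likewise for upper bundles and right copies. If $\sum_a\alpha(v,a)>R^3$, discard the potential connections leaving the lower bundles of $v$, and reset $\alpha(v,\cdot)$ to zero. Treat $\alpha'$ symmetrically. Over all stages and types, the discarded mass is at most $Rk/R^3\le N/R$.

Sampling a potential connection between the two stages by mass amounts to choosing a uniform arc, and then two independent uniform bundles of its variables. The sample is $Q$-good and not discarded with probability at most

$$\eta=\mathbf E\Big[\sum_a\alpha(v,a)\,\alpha'(v',a+\delta)\Big].$$

Assign the variables independently, giving $v$ the value $a$ with probability at least $(\alpha(v,a)+\alpha'(v,a))/(2R^3)$. The expected fraction of satisfied equations is at least $\eta/(4R^6)$, so $\eta\le8/R^2$. The total mass over all stages and types is at most $RN$, and the claim follows.

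Next, call a cycle of the link graph *short* if it has at most $q$ links, all in distinct connections. To count potential cycles of length $l$, choose a starting vertex in $2qN$ ways and the types in $R^l$ ways. The choices for each of the first $l-1$ connections have total mass at most 1. Those for the last have total mass at most $1/(qK)$, since both of its bundles are determined. By (1), the expected number of short cycles is at most $2qN(8R)^q/K=N/10$. With probability at least $9/10$, there are thus at most $N$ of them.

Suppose that this holds and that a dense set exists. Delete from the set one link of each short cycle it contains, and take a spanning forest of the rest. As $R$ is large, at least $j=\lceil RN/4\rceil$ of the remaining links lie outside the forest. Components with at most $q$ vertices are trees, so all these links lie in larger components. Keep only the larger components, root their spanning trees, and let $Q$ be their vertex set.

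We bound the probability that such a forest exists together with $j$ further $Q$-good connections.

- There are at most $k/q$ roots. They can be chosen in at most $(2eq^2N/k)^{k/q}\le2^k$ ways.
- Number the vertices in breadth-first order, listing children by the type of their link. The shape of the forest is a set of at most $k$ pairs (parent number, type), so there are at most $(eR)^k$ shapes.
- Given a parent and a type, the connection determines the child, and the possible connections have total mass at most 1. The forest links thus contribute a factor of at most $8^k$ to the sum of the bounds (1).
- The forest determines $Q$. By the claim, the $j$ further connections contribute at most $(72N/R)^j/j!\le(800/R^2)^j$.

Since $k\le j$, the product is at most $(44R\cdot800/R^2)^j$, which is less than $1/10$ for large $R$. $\square$

We now construct the strings. The alphabet has letters $x_0,\dots,x_R$ for each item $x$, and letters $\#_1,\dots,\#_R$. We define *zones* $Z_r(x)$ and *blocks* $B_r(x)$ by mutual recursion.

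The zone $Z_r(x)$ is the concatenation of the blocks $B_r(z)$ of the items $z$ lying strictly between the $r$-predecessor of $x$ and $x$ on their track. If $x$ has no $r$-predecessor, we take all items before $x$. A zone thus has at most $2q-2$ blocks. If $y$ is the $r$-successor of $x$, then

$$B_r(x)=x_r\,Z_{r+1}(x)\,x_{r+1}\cdots Z_R(x)\,x_R\ \cdot\ y_0\,Z_1(y)\,y_1\cdots Z_{r-1}(y)\,y_{r-1}.$$

If $x$ has no $r$-successor, the part after the central dot is replaced by $\#_r$. The two letters next to this dot form the *seam* of the block.

All blocks used in $B_r(x)$ belong to items lower than $x$. This is clear for the zones of $x$. The items in $Z_i(y)$, for $i<r$, are lower than $y$ by at least $h_i\ge2qh_r$, and so are lower than $x$ too. Hence the recursion terminates, and every block has length at most $(3qR)^T$.

For each track, of type $r$ say, the set $S$ contains the concatenation of the blocks $B_r(x)$ of its items. We call these occurrences of the blocks *outer*, and likewise their seams. The *word* of an item $x$ is

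$$W(x)=x_0\,Z_1(x)\,x_1\cdots Z_R(x)\,x_R .$$

For a link $x\to y$ of any type, the text from the middle of the outer seam of $x$ to the middle of the outer seam of $y$ is exactly $W(y)$. Set $w(u)=1$ if $u$ is a letter or a substring of some word, and $w(u)=RN$ otherwise. This function is proper.

*Example 2.* If $R=2$, then $W(x)=x_0Z_1(x)x_1Z_2(x)x_2$. If $x$ has 1-successor $y$ and 2-successor $z$, its blocks are $B_1(x)=x_1Z_2(x)x_2\cdot y_0$ and $B_2(x)=x_2\cdot z_0Z_1(z)z_1$.

**Lemma 2.** *For a yes-system, $S$ always has a cover of weight at most $6N$.*

*Proof.* Fix an optimal assignment, and choose the $N$ items whose label is the value of their variable. Each bundle has one chosen item. Cut each string in the middle of the outer seams of its chosen items.

Let $x,y$ be consecutive chosen items of a track, and let $z$ be the predecessor of $y$ on this track. If the equation of their connection holds, then $z=x$ and the piece between the cuts is $W(y)$. If $z$ comes before $x$, the piece is a suffix of $W(y)$. If $z$ comes after $x$, the piece is a prefix of the word of the successor of $x$, followed by $W(y)$. So each of the at most $2N$ violated connections needs one extra string of weight 1.

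The first piece of a track is a suffix of a word. The last piece is a possibly empty suffix of a word, followed by some $\#_r$. There are at most $N$ tracks, so the total weight is at most $N+2N+3N$. $\square$

**Lemma 3.** *If $S$ has a cover $C$ with $w(C)\le RN/100$, then there is a dense set of links.*

*Proof.* All strings of $C$ have weight 1. Fix a factorization over $C$ of each string of $S$, and call the factors *pieces*.

Expanding the recursion parses every string of $S$, and every word, into nested blocks. The letters displayed in the definition of a block or word are its *own* letters. Each position is an own letter of exactly one node of the parse, and each block starts and ends with own letters.

Apart from the last letter of $W(x)$, the letter $x_R$ occurs only in the seams of the blocks $B_r(x)$. The next letter determines $r$, since successors of different types have different heights. Hence *every occurrence of a seam lies in a node of the parse that is a full copy of its block*. We draw two conclusions.

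(i) *A piece contains at most $2q-2$ outer seams.* A piece containing a seam also occurs in a word, and there its outer seams give rise to adjacent blocks. In a word, the letter following a block either starts the next block of the same zone, or is an own letter of the parent other than its first. So adjacent blocks lie in a common zone.

(ii) *A string $u$ has at most one occurrence in $S$ that contains the seam of an outer block and ends inside that block.* Suppose there are two. Both seams lie within $u$, so both blocks are present at both occurrences, in the same positions relative to $u$. Both contain the last letter of $u$, so they are nested. Each is outer at one of the occurrences, so each contains the other. They are therefore the same block in the same position. Since a block has only one outer occurrence, the two occurrences of $u$ coincide. The same argument applies with "starts" in place of "ends".

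Call an outer seam *cut* if its letters lie in different pieces. A *break* is a pair of consecutive outer seams that are not cut and lie in different pieces. At a break, either the left piece ends inside the left block, or the right piece starts inside the right block. By (ii), there are at most $2|C|$ breaks.

Omit the last bundle of each track, and group the others into disjoint consecutive pairs. This gives at least $0.4RN$ pairs. By (i), the $2q$ outer seams of each pair include a cut seam or a break. So at least $0.4RN-2|C|\ge RN/3$ pairs have a cut seam, and we choose one from each.

A chosen seam $x_Ry_0$ gives a link $x\to y$ such that $x_R$ ends a string of $C$ and $y_0$ starts one. These links lie in distinct connections and have at most $2|C|\le k$ endpoints. $\square$

For fixed $R$, the construction takes polynomial time. By Lemmas 1–3, an algorithm with ratio $R/600$ would distinguish yes-systems from no-systems with error probability at most $1/5$. The strings have length at most $T(3qR)^T$, and the double logarithm of this bound is $O(R\log q)=O(R^2\log R)$. Choosing the largest $R$ for which the bound is at most $m$, we obtain:

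**Theorem 1.** *Assume the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. There is a constant $c>0$ such that, for every sufficiently large fixed $m$, PROPER SUBSTRING COVER on strings of length at most $m$ over an unbounded alphabet cannot be approximated in polynomial time within $c\sqrt{\log\log m/\log\log\log m}$. This holds even if $w$ takes only two values.*

## 3 Density Functions

We now turn to the algorithm. Let $\mathcal A\subseteq\mathcal C(S)$ be closed under taking nonempty substrings. Later, $\mathcal A$ will consist of the strings up to some weight. In this section we estimate the number of strings of $\mathcal A$ needed to spell a string by a sum over its positions.

Let $E$ be the set of the $\|S\|$ letter positions of $S$. For a function $\mu$ on $E$ and a string $u\in\mathcal C(S)$, consider the values that $\mu$ takes at the $i$th position of the various occurrences of $u$. Let $\mu^+(u)$ be the sum over $i$ of the largest of these values, and let $\mu^-(u)$ be the sum of the smallest.

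For a positive integer $\beta$, we call $\mu$ a *$\beta$-density* for $\mathcal A$ if its values are multiples of $1/m$ in $[0,3]$ and the following hold:

- **(D1)** $\mu^+(u)\le\beta$ for all $u\in\mathcal A$.
- **(D2)** $\mu^+(u)-\mu^-(u)\le2\beta$ for all $u\in\mathcal C(S)$.
- **(D3)** If all letters of $u\in\mathcal C(S)$ are in $\mathcal A$, then $u$ is a concatenation of at most $20\mu^+(u)+3\beta$ strings of $\mathcal A$.

If $\mathcal A$ consists of the strings of length at most $L$, where $1\le L\le m$, then the constant $\lceil m/L\rceil/m$ is a 2-density. If $\mathcal A$ is empty, then the constant 0 is one. In general, a position may lie in members of $\mathcal A$ of very different lengths, and we use the function

$$\varphi(d,L)=\frac1{d\,(1+\ln(L/d))}\qquad(1\le d\le L).$$

It is nonincreasing in both arguments, and $-\ln(1+\ln(L/d))$ is an antiderivative with respect to $d$.

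Call an interval of positions in a string of $S$ *allowed* if it spells a string of $\mathcal A$. For a position $e$ in an interval $I$, let $d(e,I)\ge1$ be the index of $e$ counted from the nearer end of $I$. Define

$$\nu(e)=\min\{\varphi(d(e,I),|I|): I\text{ is allowed and contains }e\},$$

with $\nu(e)=0$ if there is no such interval. Let $\lambda=\ln(1+\ln m)$.

**Lemma 4.** *We have $\nu^+(u)\le2+2\lambda$ for $u\in\mathcal A$, and $\nu^+(u)-\nu^-(u)\le4+4\lambda$ for $u\in\mathcal C(S)$.*

*Proof.* If $u\in\mathcal A$ has length $L$, then every occurrence of $u$ is allowed, so

$$\nu^+(u)\le2\sum_{d=1}^L\varphi(d,L)\le2+2\int_1^L\varphi(z,L)\,dz\le2+2\lambda .$$

For general $u$, consider its longest prefix and its longest suffix in $\mathcal A$, taken to be empty if none exists. Their positions contribute at most $4+4\lambda$ to $\nu^+(u)$. An allowed interval through any other position lies inside the occurrence of $u$. At such a position, $\nu$ therefore has the same value in all occurrences. $\square$

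**Lemma 5.** *If all letters of $u\in\mathcal C(S)$ are in $\mathcal A$, then $u$ is a concatenation of at most $20\nu^+(u)+5\lambda+4$ strings of $\mathcal A$.*

*Proof.* Fix an occurrence of $u$, and write $u=u_1\cdots u_t$ by repeatedly removing the longest prefix in $\mathcal A$. We may assume $t>4$. Let $L_i=|u_i|$, and let $\nu_i$ be the sum of $\nu$ over the positions of $u_i$.

Let $2\le i\le t-2$. No allowed interval contains a factor together with the first letter of the next factor. Hence every allowed interval meeting $u_i$ lies within $u_{i-1}u_iu_{i+1}$. Writing $M=L_{i-1}+L_i+L_{i+1}$, the value of $\nu$ at the $p$th position of $u_i$ is at least $\varphi(L_{i-1}+p,M)$.

Put $x_i=\ln(1+L_i/L_{i-1})$. Since $\varphi(\lceil z\rceil,M)\ge\varphi(z,M)/2$ for $1\le z\le M$, we get

$$2\nu_i\ge\int_{L_{i-1}}^{L_{i-1}+L_i}\varphi(z,M)\,dz=\ln\Big(1+\frac{x_i}{1+\ln\frac M{L_{i-1}+L_i}}\Big)\ge\ln\frac{1+x_i+x_{i+1}}{1+x_{i+1}} .$$

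Equivalently,

$$4\nu_i\ge\gamma_i+\ln(1+x_i)-\ln(1+x_{i+1}),\qquad\text{where}\quad\gamma_i=\ln\frac{(1+x_i+x_{i+1})^2}{(1+x_i)(1+x_{i+1})} .$$

With $z=x_i+x_{i+1}$, the inequality of arithmetic and geometric means gives $\gamma_i\ge2\ln\frac{1+z}{1+z/2}\ge0$. If $L_i\ge L_{i-1}$, then $z\ge\ln2$, and so $\gamma_i\ge0.4$. Summing over $i$ and using $x_{t-1}\le\ln m$ gives

$$4\nu^+(u)\ge0.4\,\big|\{2\le i\le t-2: L_i\ge L_{i-1}\}\big|-\lambda .$$

Counting positions from the right end of $u_{i+1}$ gives the same inequality with the condition $L_i\ge L_{i+1}$. Each of the $t-4$ pairs of consecutive indices in $\{2,\dots,t-2\}$ contributes to at least one of the two counts. Hence $8\nu^+(u)\ge0.4(t-4)-2\lambda$, as required. $\square$

Now let $\mu(e)$ be any multiple of $1/m$ between $\nu(e)$ and $\nu(e)+2/m$. This raises the sum over a string by at most 2, and the two lemmas give:

**Theorem 2.** *For every $\mathcal A\subseteq\mathcal C(S)$ closed under taking nonempty substrings, a $\beta$-density with $\beta=\lceil4+2\ln(1+\ln m)\rceil$ can be computed in polynomial time. If membership in $\mathcal A$ depends only on length, one can take $\beta=2$.*

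## 4 A Subspace Relaxation

Let $C^*$ be an optimal cover. We may assume that the largest weight in $C^*$ is known, since we can try every weight that is at least the weight of each letter, and keep the best outcome. Scale $w$ so that this largest weight is $\|S\|$.

The *level* $\operatorname{lev}(u)$ of a string is the least $j\ge0$ with $w(u)\le4^j$. All letters and all strings of $C^*$ have level at most $J=\lceil\log_4\|S\|\rceil$. As $|C^*|\le\|S\|\le\mathrm{OPT}$, we have

$$\sum_{c\in C^*}4^{\operatorname{lev}(c)}\le5\,\mathrm{OPT}.\tag{2}$$

Let $\mathcal A_j$ be the set of strings of level at most $j$. It is closed under substrings because $w$ is proper. Let $\mu_j$ be the $\beta$-density for $\mathcal A_j$ given by Theorem 2.

Let $G_S$ be the labeled directed graph that has one cycle spelling each string of $S$, where the cycles share only their starting vertex $o$. Its edge set is $E$. Denote its vertex set by $V$, and the set of edges with letter $a$ by $E_a$. A cover maps $G_S$ onto a graph of the same kind. We will record this map by the spaces of functions that are constant on its fibers.

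Write $\mathbb F=\mathbb F_2$, and identify $\mathbb F^P$ with the functions vanishing outside $P$. For $f\in\mathbb F^V$, define $\operatorname{tail}_af,\ \operatorname{head}_af\in\mathbb F^{E_a}$ by evaluating $f$ at the tail and at the head of each edge. Our relaxation has subspace variables $X_j$ and $Y_{j,a}$ for $0\le j\le J$:

$$\begin{aligned}\min\quad&\textstyle\sum_{j=0}^J4^j(\beta\chi_j+\pi_j)\\ \text{s.t.}\quad&\mathbb F^V\supseteq X_0\supseteq\dots\supseteq X_J,\qquad\mathbf 1\in X_0\\&X_j\subseteq\mathbb F^{V\setminus\{o\}}&&\forall j\ge1\\&\mathbb F^{E_a}\supseteq Y_{0,a}\supseteq\dots\supseteq Y_{J,a},\qquad Y_{0,a}\subseteq Y_{\operatorname{lev}(a),a}&&\forall a\\&\operatorname{tail}_aX_j+\operatorname{head}_aX_j\subseteq Y_{j,a}&&\forall j,a\end{aligned}\tag{SP}$$

Here, with $Y_{J+1,a}=0$ and $P(j,a,i)=\{e\in E_a:\mu_j(e)\ge i/m\}$, we set

$$\chi_j=\sum_a\dim Y_{j,a}-\dim X_j,$$

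$$\pi_j=\frac1m\sum_a\sum_{i=1}^{3m}\Big(\dim\big(Y_{j,a}|_{P(j,a,i)}\big)-\dim\big(Y_{j+1,a}\cap\mathbb F^{P(j,a,i)}\big)\Big),$$

where $Y|_P$ is the space of restrictions to $P$ of the functions in $Y$. The term $\chi_j$ stands for the number of strings of level at least $j$. The term $\pi_j$ pays for breaking the text assigned to level $j$ into strings of $\mathcal A_j$.

**Lemma 6.** *The optimum of SP is at most $20\beta\cdot\mathrm{OPT}$.*

*Proof.* Factorizations of the strings of $S$ over $C^*$ define a map from $G_S$ onto $G_{C^*}$. Give the edges and inner vertices of the cycle of $c$ the level of $c$, and give $o$ level 0. Let $X_j$ and $Y_{j,a}$ be spanned by the indicator functions of the fibers of the vertices, respectively the $a$-edges, of level at least $j$. This solution is feasible. In particular, a string containing $a$ has level at least $\operatorname{lev}(a)$.

Let $k_j$ be the number of strings of $C^*$ of level at least $j$. Each cycle has one more edge than inner vertices, so $\chi_j\le k_j$.

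The first dimension in $\pi_j$ counts the fibers of level at least $j$ that meet $P(j,a,i)$. The second counts those of level above $j$ that lie inside it. So a string $c$ of level $j$ contributes at most $\mu_j^+(c)$ to $\pi_j$, and a string of higher level contributes at most $\mu_j^+(c)-\mu_j^-(c)$. By (D1) and (D2), $\pi_j\le2\beta k_j$. The objective is thus at most $3\beta\sum_j4^jk_j\le4\beta\sum_{c\in C^*}4^{\operatorname{lev}(c)}$, and (2) finishes the proof. $\square$

To solve SP, we put it in a general form. A *diagram* has finitely many nodes $v$, each with a finite-dimensional $\mathbb F$-space $H_v$ and an integer weight $\theta_v$. It also has some linear maps between these spaces, and some prescribed vectors. A *solution* is a family of subspaces $U_v\subseteq H_v$ that contains the prescribed vectors and is preserved by the maps. Its cost is $\sum_v\theta_v\dim U_v$.

The sum and the intersection of two solutions are solutions, and together they cost as much as the original two. Hence a diagram has a unique *smallest optimal solution*, which is contained in all optimal ones.

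After multiplying its objective by $m$, SP becomes a diagram. Each variable is a node, and the constraints are expressed by inclusion, tail and head maps, and by the prescribed vector $\mathbf 1$. For each $P=P(j,a,i)$ we add two nodes with space $\mathbb F^P$. The first has weight $4^j$ and receives the restriction map from the node of $Y_{j,a}$. The second, needed only for $j<J$, has weight $-4^j$ and has an inclusion map into the node of $Y_{j+1,a}$. In an optimal solution, these nodes carry $Y_{j,a}|_P$ and $Y_{j+1,a}\cap\mathbb F^P$. The size of this diagram and all its weights are polynomial in $\|S\|$.

**Lemma 7.** *The smallest optimal solution of a diagram can be found deterministically in time polynomial in the size of the diagram and in $\sum_v|\theta_v|$.*

*Proof.* We follow the reduction used in [7, 9]. By [8, Theorem 1.5 and Corollary 1.7], given a basis of a space $\mathcal B$ of matrices over $\mathbb F_2$, a subspace $T$ minimizing $\dim\mathcal B(T)-\dim T$ can be found in deterministic polynomial time. Here $\mathcal B(T)$ is the span of the images of $T$, and rectangular matrices are padded with zeros.

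Let $D=\sum_v\dim H_v$. Replacing each $\theta_v$ by $(D+1)\theta_v+1$ makes the desired solution the only optimal one. By taking quotients modulo the solution generated by the prescribed vectors, we may assume that no vectors are prescribed.

Consider linear maps from $\bigoplus_{\theta_u<0}H_u^{|\theta_u|}$ to $\bigoplus_{\theta_v>0}H_v^{\theta_v}$. Let $\mathcal B$ be spanned by those that send one copy of some $H_u$ to one copy of some $H_v$ by a composition of diagram maps, and vanish on the other summands. A basis is found in polynomial time by extending the spans of the compositions until they stop growing.

A solution $U$ gives the subspace $T=\bigoplus_{\theta_u<0}U_u^{|\theta_u|}$, for which $\dim\mathcal B(T)-\dim T$ is at most the cost of $U$. Conversely, given $T$, let $U$ be the solution generated by its projections to all summands. Then $\mathcal B(T)=\bigoplus_{\theta_v>0}U_v^{\theta_v}$ and $\dim T\le\sum_{\theta_u<0}|\theta_u|\dim U_u$. So $U$ costs at most $\dim\mathcal B(T)-\dim T$, and an optimal $T$ yields an optimal $U$. $\square$

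From now on, $(X_j,Y_{j,a})$ denotes the smallest optimal solution of SP. The spaces in the proof of Lemma 6 are closed under pointwise multiplication, which SP does not require. The next lemma recovers enough of this property for rounding. Call a subspace $Z\subseteq\mathbb F^V$ *folded* if $\operatorname{tail}_aZ=\operatorname{head}_aZ$ for every letter $a$.

**Lemma 8.** *If $Z\subseteq X_0$ is folded and $f\in Z$, then $f\cdot X_j\subseteq X_j$ and $(\operatorname{tail}_af)\cdot Y_{j,a}\subseteq Y_{j,a}$ for all $j$ and $a$.*

*Proof.* Let $\Gamma$ be the group of invertible linear maps of $Z$. It is finite because $\mathbb F$ is. The maps $\operatorname{tail}_a$ and $\operatorname{head}_a$ send $Z$ onto the same space, so there is $g_a\in\Gamma$ with

$$\operatorname{head}_a(g_az)=\operatorname{tail}_az\qquad\text{for all }z\in Z.\tag{3}$$

For the analysis only, form a larger diagram with a copy $(v,\gamma)$ of each node $v$ for each $\gamma\in\Gamma$. A copy has the same space, weight and prescribed vectors as the original. A map $\operatorname{head}_a$ from $v$ to $v'$ is copied to run from $(v,g_a\gamma)$ to $(v',\gamma)$. Every other map from $v$ to $v'$ is copied to run from $(v,\gamma)$ to $(v',\gamma)$.

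Multiplying all indices $\gamma$ on the right by an element of $\Gamma$ is a symmetry of the larger diagram. Its smallest optimal solution $U$ is unique, and so does not depend on $\gamma$. The solutions that do not depend on $\gamma$ are exactly the copies of solutions of the original diagram, at $|\Gamma|$ times the cost. Hence $U$ consists of copies of our smallest optimal solution.

Define a linear operator $M$ at each node $(v,\gamma)$. It multiplies pointwise by $\gamma f$ if the node carries functions on $V$, and by $\operatorname{tail}_a(\gamma f)$ if it carries functions on a subset of $E_a$. These operators commute with the inclusion, restriction and tail maps. By (3), they also commute with the head maps.

Moreover, $M$ sends each prescribed vector $\mathbf 1$ to some $\gamma f\in X_0$. So $U\cap M^{-1}U$ and $U+MU$ are both solutions. At each node, $M$ induces an isomorphism

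$$U/(U\cap M^{-1}U)\cong(U+MU)/U .$$

The two solutions therefore cost twice as much as $U$ together, and so both are optimal. By minimality, $U\subseteq M^{-1}U$. Taking $\gamma$ to be the identity gives the lemma. $\square$

## 5 Subspace Rounding

Figure 1 gives our algorithm, which we call SR. It shrinks $X_0$ to a folded subspace, reads off a quotient of $G_S$, and splits the quotient into paths. The quotient and the paths, called *segments*, are defined below.

> **Algorithm SR$(S,w)$**
>
> **Data:** A set of strings $S$ and a proper weight function $w$, scaled as in Section 4.
>
> **Result:** A cover of $S$.
>
> 1. Compute the densities $\mu_j$ and the smallest optimal solution of SP.
> 2. $Z\leftarrow X_0$, and $Z_a\leftarrow Y_{0,a}$ for each letter $a$.
> 3. Apply the following rules while possible:
>    - if $\operatorname{tail}_aZ\ne Z_a$, set $Z_a\leftarrow\operatorname{tail}_aZ$ and then $Z\leftarrow Z\cap\operatorname{head}_a^{-1}(Z_a)$;
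>    - the same rule with tail and head exchanged.
> 4. Construct the quotient graph $G$ defined by $Z$ and the spaces $Z_a$.
> 5. For each $j$, factor the label of each segment of level $j$ into as few strings of $\mathcal A_j$ as possible.
> 6. **return** the set of all factors.

**Fig. 1.** Rounding the subspace relaxation.

Line 3 maintains $\operatorname{tail}_aZ+\operatorname{head}_aZ\subseteq Z_a$, and each step decreases $\sum_a\dim Z_a$. It thus ends within $\|S\|$ steps, with $\operatorname{tail}_aZ=\operatorname{head}_aZ=Z_a$. Put $X_j'=X_j\cap Z$, $Y'_{j,a}=Y_{j,a}\cap Z_a$, and $\chi'_j=\sum_a\dim Y'_{j,a}-\dim X'_j$.

**Lemma 9.** *After Line 3, the spaces $Z$ and $Z_a$ contain $\mathbf 1$ and are closed under multiplication. Each $X'_j$ is an ideal of $Z$, each $Y'_{j,a}$ is an ideal of $Z_a$, and $\chi'_j\le\chi_j$.*

*Proof.* A folded subspace of $Z$ survives each step of Line 3. So the final $Z$ contains every folded subspace of $X_0$, including the span of $\mathbf 1$.

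The span of the products of two elements of $Z$ lies in $X_0$ by Lemma 8. It is folded because the tail and head maps preserve products. Hence it lies in $Z$. The claim for $Z_a=\operatorname{tail}_aZ$ follows, and Lemma 8 gives the claims about ideals.

Consider a step of the first kind, the second being symmetric. The map $\operatorname{head}_a$ induces an injection from the old $X'_j$ modulo the new one into the old $Y'_{j,a}$ modulo the new one. So $\chi'_j$, which starts out equal to $\chi_j$, never increases. $\square$

A space of $\mathbb F_2$-valued functions that contains $\mathbf 1$ and is closed under multiplication is a Boolean algebra of sets. It is thus spanned by the indicators of the classes of a partition, where two points share a class if no function separates them. Each of its ideals is spanned by some of these indicators.

The vertices of $G$ are the classes of $Z$, and its $a$-edges are the classes of $Z_a$. Since the tail and head maps send $Z$ into $Z_a$, edges in one class have their tails in one class, and likewise their heads. So $G$ is a quotient of $G_S$. The strings of $S$ label closed walks at the class of $o$, and these walks use every edge.

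The *level* of a vertex or edge of $G$ is the largest $j$ for which its indicator lies in $X'_j$ or $Y'_{j,a}$. The constraints of SP have three consequences:

- The class of $o$ has level 0.
- An edge has level at least that of each of its endpoints.
- An $a$-edge has level at least $\operatorname{lev}(a)$.

Call a vertex *plain* if it is not the class of $o$, has exactly one incoming and one outgoing edge, and has the same level as both. Call the other vertices *junctions*. A *segment* is a directed path, possibly closed, that starts and ends at junctions and has only plain inner vertices. The edges and inner vertices of a segment have a common level, which we call its level.

The segments partition the edges, and the walk of each string of $S$ is a sequence of segments. The label of a segment of level $j$ is in $\mathcal C(S)$, and its letters are in $\mathcal A_j$. Hence Line 5 can be carried out by dynamic programming, and SR returns a cover.

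Let $N_j$ be the number of segments of level at least $j$.

**Lemma 10.** $\sum_j4^jN_j\le6\sum_j4^j\chi_j+2$.

*Proof.* Let $b_j$ be the number of junctions of level at least $j$. A segment has one more edge than inner vertices, so $\chi'_j=N_j-b_j$.

Every segment incident with one of these junctions has level at least $j$, so their degrees sum to at most $2N_j$. Each of them has degree at least 2. One of degree exactly 2 is either the class of $o$, which requires $j=0$, or an endpoint of a segment of level at least $j+1$. Hence

$$3b_j-2N_{j+1}-[j=0]\le2N_j ,$$

where $[j=0]$ is 1 for $j=0$ and 0 otherwise. Substituting $b_j=N_j-\chi'_j$ and using Lemma 9 gives $N_j\le3\chi_j+2N_{j+1}+[j=0]$. Multiply by $4^j$ and sum over $j$. The terms $2N_{j+1}$ contribute at most half of the left-hand side, and the lemma follows. $\square$

**Lemma 11.** *The sum of $\mu_j^-(u)$ over the segments of level $j$, where $u$ is the label of the segment, is at most $\pi_j$.*

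*Proof.* Consider a segment with label $u$. The walks of the strings of $S$ traverse segments completely. So every position in the class of the $i$th edge of the segment is the $i$th position of an occurrence of $u$. It therefore suffices to bound the sum, over the edges of level $j$, of the minimum of $\mu_j$ on their classes.

This sum is $1/m$ times the number of triples consisting of a letter $a$, an index $i$, and an edge of level $j$ whose class lies inside $P=P(j,a,i)$. For fixed $a$ and $i$, the number of these edges is

$$\dim\frac{Y'_{j,a}\cap\mathbb F^P}{Y'_{j+1,a}\cap\mathbb F^P}\ \le\ \dim\frac{Y_{j,a}\cap\mathbb F^P}{Y_{j+1,a}\cap\mathbb F^P}\ \le\ \dim(Y_{j,a}|_P)-\dim(Y_{j+1,a}\cap\mathbb F^P).$$

The first inequality holds because $Y'_{j+1,a}=Y'_{j,a}\cap Y_{j+1,a}$. The second holds because restriction to $P$ is injective on $\mathbb F^P$. Summing over $a$ and $i$ gives the lemma. $\square$

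By (D2) and (D3), Line 5 splits the label $u$ of a segment of level $j$ into at most $20\mu_j^-(u)+43\beta$ strings, each of weight at most $4^j$. Lemmas 10 and 11 thus bound the weight of the returned cover by

$$\sum_j4^j(20\pi_j+43\beta N_j)\ \le\ 258\sum_j4^j(\beta\chi_j+\pi_j)+86\beta .$$

By Lemma 6, and since $\mathrm{OPT}\ge1$ after scaling, this is $O(\beta)\cdot\mathrm{OPT}$. Line 1 takes polynomial time by Theorem 2 and Lemma 7, and the remaining lines take polynomial time as well. Substituting the two values of $\beta$ from Theorem 2, we obtain our main result:

**Theorem 3.** *MINIMUM SUBSTRING COVER with no bound on the number of factors can be approximated in deterministic polynomial time within a factor of:*

- *$O(\log\log m)$, for every proper weight function;*
- *an absolute constant, when the weight of a string is a nondecreasing function of its length.*
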